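# Dimension reduction under approximate linearity: the exact minimax risk and a procedure that attains it

Claude

*Autonomous unpublished manuscript*

**Abstract.** We find the exact asymptotic minimax risk for estimating a $K$-dimensional reduction subspace from $N$ observations of $p$ covariates, when the linearity condition may be violated by an amount of order $(p/N)^{1/2}$. Here $K$ is fixed, $p\to\infty$ and $p/N\to0$. We assume coverage, finite and nonsingular Fisher information, some moment conditions, and sub-Gaussian irrelevant covariates with nearly constant conditional variance. One explicit algorithm attains this risk without knowing the link function or the size or shape of the violation. Under exact linearity, sliced inverse regression is minimax if and only if the indices follow the normal model for which it is the maximum likelihood procedure.

*Keywords:* Sliced inverse regression; Linearity condition; Minimax risk; Adaptive estimation

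## 1. Introduction

In the regression of a response $y$ on many covariates $x\in\mathbb R^p$, a fully nonparametric fit needs more data than can usually be collected. Li (1991) avoided this difficulty by supposing that

$$y=g(\beta'x,\varepsilon),\tag{1}$$

where $\beta$ is a $p\times K$ matrix, $K$ is small and $\varepsilon$ is independent of $x$. The object to be estimated is the column space $\mathscr V$ of $\beta$.

An affine transformation takes $x$ to a standardized vector $(u,v)$, in which $u\in\mathbb R^K$ contains the indices and $v\in\mathbb R^{p-K}$ is irrelevant given $u$. Li's sliced inverse regression (SIR) algorithm relies on the *linearity condition*

$$E(v\mid u)=0.\tag{2}$$

Szretter and Yohai (2009) proved that SIR is the maximum likelihood procedure when the slices are normal, with a common covariance matrix and with means in a $K$-dimensional affine manifold; see also Cook and Forzani (2008). This likelihood draws on two sources of information. One is the law of $y$ given $x$. The other is the marginal law of $x$, which is non-normal only along $\mathscr V$. The second source can be much the larger, as in Efron's (1975) comparison of discriminant analysis with logistic regression. However, SIR can use it only because of (2), and (2) is seldom expected to hold exactly. Hall and Li (1993) justified it only as an approximation, and Li (1997) described the effects of its failure.

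The literature offers two main options. The first is to assume (2). Under this assumption Ma et al. (2020) improved on the estimate that is efficient without it, and Lin et al. (2018, 2021) obtained rates of convergence for growing $p$. The second is to give up (2), as in Li and Dong (2009) and Ma and Zhu (2012). The efficiency bound without any assumption on the covariates is due to Ma and Zhu (2013a). Ma and Zhu (2013b) also found that using (2) can increase the variance of an estimate. To our knowledge, neither the best possible risk when (2) is approximately true nor an optimal way of passing from one option to the other has been determined.

In this paper we solve both problems for $p\to\infty$ and $p/N\to0$, under the regularity, coverage and variance conditions of Section 2. Suppose, for instance, that $\operatorname{var}\{E(e'v\mid u)\}\le tp/N$ for all unit vectors $e$, with $t\ge0$ fixed. Then the minimax risk is asymptotically

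$$\frac pN\operatorname{trace}\Big(J_0+\frac{J_1}{1+t}\Big)^{-1},\tag{3}$$

where the matrices $J_0$ and $J_1$ measure the two sources of information. More generally, we find the risk when the violation is bounded by an arbitrary invertible positive operator, which describes its shape as well as its size. A single algorithm, which is given neither this operator nor the law of $(u,y)$, is minimax for all these classes at once. So in this range one need not decide whether to believe (2).

Section 2 describes the model and the algorithm. Section 3 states the main results, among them a converse to the theorem of Szretter and Yohai, and relates them to earlier work. All proofs are in the Appendix.

## 2. Approximately linear inverse regression model

Let $(x_i,y_i)$, $1\le i\le N$, be a random sample. The dimension $K$ is fixed, $p\to\infty$ and $\delta=p/N\to0$. Put $q=p-K$ and $\ell=\ln\min(p,N/p)$. We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the operator norm and $\|\cdot\|_2$ for the $L^2$ norm.

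Fix a law $Q$ for $(u,y)\in\mathbb R^K\times\mathbb R$, and a partition of the line into slices $I_1,\dots,I_H$ of positive probability. The response may be continuous or discrete.

**A1.** $E(u)=0$, $E(uu')=I$ and $E|u|^4<\infty$. Given $y$, the vector $u$ has a continuously differentiable density $f(u\mid y)$. The score $\rho=-\nabla_u\ln f$ satisfies $E\{(1+|u|^2)|\rho|^2\}<\infty$.

Let $\nu=E(u\mid y\in I_h)$ when $y\in I_h$, and define

$$s=\rho-E(\rho\mid u),\qquad r=E(\rho\mid u)-u,$$

$$J_0=E(ss'),\qquad J_1=E(rr'),\qquad \Lambda=E(\nu\nu').$$

Up to sign, $s$ is the score of the law of $y$ given $u$. The function $r$ measures the non-normality of $u$.

**A2.** $J_0$ and $\Lambda$ are nonsingular.

Nonsingularity of $\Lambda$ is the usual coverage condition. We say that $Q$ has *normal slices* if $u$ given $y$ is $\mathrm N_K(\nu,I-\Lambda)$.

Let $\mathscr G$ be the Hilbert space of square integrable functions $g(u)$ with $E(g)=0$ and $E(ug)=0$. Let $\Gamma$ be a bounded, self-adjoint, nonnegative operator on $\mathscr G$, not depending on $N$. It acts on vector functions coordinatewise. Fix $\kappa\ge2$ and $0<\alpha\le1/2$, and put $\zeta=e^{-\alpha\ell}$.

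The class $\mathscr P_N(\Gamma)$ consists of laws of $(x,y)$, each given with an invertible affine map $x\mapsto(u,v)$. The vector $(u,v)$ must have mean zero and identity covariance, and must satisfy the following conditions.

**P1.** $(u,y)$ has law $Q$, and $y$ and $v$ are independent given $u$.

**P2.** $|E\{vg(u)\}|^2\le\delta\,E(g\,\Gamma g)$ for all $g\in\mathscr G$.

**P3.** $\operatorname{var}[E\{(e'v)^2\mid u\}]\le\zeta^2$ for all unit vectors $e$.

**P4.** $E[\exp\{(e'v)^2/\kappa^2\}\mid u]\le2$ for all unit vectors $e$.

Writing $u=\beta'(x-Ex)$, the target $\mathscr V$ is the column space of $\beta$. Condition P2 bounds the violation of (2). The choice $\Gamma=0$ is exact linearity, and $\Gamma=tI$ gives the class in (3). Condition P3 is an approximate form of the constant variance condition. The model of Szretter and Yohai, with $y$ the slice label, has normal slices and $v\sim\mathrm N_q(0,I)$ independent of $(u,y)$. It therefore belongs to $\mathscr P_N(0)$.

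To describe the algorithm, let $\mathscr F$ be the set of functions $\psi(u,y)$ with values in $\mathbb R^K$ and $\int|\psi|^2du\,dy\le\ell^2$, whose coordinates are polynomials of degree at most $\ell$ times $\exp\{-(|u|^2+y^2)/2\}$. Let $\mathscr F_0$ be the analogous set of functions of $u$ alone. The matrix $\nabla\psi'$ has $(j,k)$ entry $\partial\psi_k/\partial u_j$. Split the sample into three parts, of sizes $n_0=\lceil N/\ell\rceil$, $n_0$ and $n=N-2n_0$.

1. Apply SIR to the first part. Let $\tilde\beta$ be the $p\times K$ matrix of directions, normalized to give indices with identity sample covariance. Put $\tilde u=\tilde\beta'(x-\bar x^{(1)})$, where $\bar x^{(1)}$ is the mean of this part.

2. On the second part, minimize the average of $|\psi|^2-2\operatorname{trace}\nabla\psi'$, evaluated at $(\tilde u_i,y_i)$. Let $\hat\rho$ be a minimizer over $\mathscr F$ and $\hat\rho_0$ a minimizer over $\mathscr F_0$. Put $\hat s=\hat\rho-\hat\rho_0$.

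3. On the third part, let $\mathbb P_n$ denote the average, $\hat\Psi$ the sample covariance of $x$, and $\hat C(\psi)$ the $p\times K$ sample covariance between $x$ and $\psi(\tilde u,y)$. Define
$$\hat A(\psi)=(\tilde\beta'\hat\Psi\tilde\beta)^{-1}\tilde\beta'\hat C(\psi),\qquad \hat G(\psi)=\hat\Psi^{-1}\hat C(\psi)-\tilde\beta\hat A(\psi),$$
$$\hat D(\psi)=\mathbb P_n\nabla\psi'(\tilde u,y)-\hat A(\psi).$$
With $\hat V=\hat D(\hat s)^{-1}$, compute the *forward estimate* $\hat\beta_F=\tilde\beta-\hat G(\hat s)\hat V$.

4. Let $\mathscr W$ be spanned by the columns of $\tilde\beta$ and of $\hat\Psi^{-1}\hat C(g)$, $g\in\mathscr F_0$. Let $R$ be the residual of the projection of $\hat\beta_F$ on $\mathscr W$, for the inner product $b_1'\hat\Psi b_2$. The estimate $\hat{\mathscr V}$ is the column space of
$$\hat\beta=\hat\beta_F-\delta R(R'\hat\Psi R)^{-1}\hat V.\tag{4}$$

If an inverse fails to exist or $\hat\beta$ has rank below $K$, any $K$-dimensional subspace may be returned.

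The space $\mathscr W$ comes from a second inverse regression, with smooth slices of $\tilde u$ in place of slices of $y$. Step 4 shrinks the forward estimate towards it.

## 3. The shrunken estimate as a minimax procedure

For a $K$-dimensional subspace $\mathscr S$, let

$$L(\mathscr S)=\min_bE|u-b'(x-Ex)|^2,$$

where $b$ ranges over the $p\times K$ matrices with columns in $\mathscr S$. Then $1-L/K$ is the squared trace correlation used by Li (1991). The asymptotic maximum risk of a sequence of estimates is

$$\mathscr R(\hat{\mathscr S},\Gamma)=\lim_{T\to\infty}\limsup_{N\to\infty}\sup_{P\in\mathscr P_N(\Gamma)}E\min\{T,L(\hat{\mathscr S})/\delta\}.$$

The coordinates of $r$ belong to $\mathscr G$, so we may define

$$J(\Gamma)=J_0+E[r\{(I+\Gamma)^{-1}r\}'].$$

**Theorem 1.** *Assume A1 and A2, $p\to\infty$ and $p/N\to0$.*

(a) *For every $\Gamma$ and every $\epsilon>0$,*
$$\sup_{P\in\mathscr P_N(\Gamma)}P\{L(\hat{\mathscr V})/\delta>\operatorname{trace}J(\Gamma)^{-1}+\epsilon\}\to0.$$

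(b) *If $\Gamma$ is zero or invertible, then*
$$\lim_{T\to\infty}\liminf_{N\to\infty}\inf_{\hat{\mathscr S}}\sup_{P\in\mathscr P_N(\Gamma)}E\min\{T,L(\hat{\mathscr S})/\delta\}\ge\operatorname{trace}J(\Gamma)^{-1}.$$
*The infimum is over all estimates, including those that use $Q$ and $\Gamma$.*

*Thus, for all $\Gamma$ as in* (b), *the minimax risk is $\operatorname{trace}J(\Gamma)^{-1}$ and $\hat{\mathscr V}$ attains it.*

Taking $\Gamma=tI$ gives (3). Since these classes increase with $t$, the critical size of a violation is $(p/N)^{1/2}$. Violations of smaller order cost nothing. If arbitrary violations of larger order are allowed, no estimate has risk below $\operatorname{trace}J_0^{-1}$.

**Remark 1.** The two ends of (3) correspond to existing theories for fixed $p$. The limit $t\to\infty$ is the bound of Ma and Zhu (2013a) for constant conditional variance, and the gain at $t=0$ is of the kind studied by Ma et al. (2020).

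For scalar parameters, Armstrong and Kolesár (2021) and Bonhomme and Weidner (2022) derived optimal procedures under local misspecification of known size. Their procedures discount doubtful information much as $(I+\Gamma)^{-1}$ does. In fixed dimension, ignorance of this size has a cost (Bickel, 1984). Here the growing number of irrelevant covariates removes the cost, for the whole operator $\Gamma$.

The tools have known sources. Formula (4) is the shrinkage rule of Efron and Morris (1972). Green and Strawderman (1991) and Hansen (2016) used Stein shrinkage to combine a safe estimate with a possibly biased one. Steps 2 and 3 combine score matching (Hyvärinen, 2005) with the one-step construction of Bickel (1982). Vectors like those spanning $\mathscr W$ appear in non-Gaussian component analysis (Blanchard et al., 2006). The lower bound follows the strategy of Pinsker (1980) and uses the van Trees inequality (Gill and Levit, 1995).

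The next theorem compares the two existing options with the optimum. Let $\hat{\mathscr V}_S$ be SIR computed from the whole sample, and let $\hat{\mathscr V}_F$ be the column space of $\hat\beta_F$. Put $\psi_S=u-\Lambda^{-1}\nu$ and $g_S=E(\psi_S\mid u)$.

**Theorem 2.** *Under the assumptions of Theorem 1, let $\Gamma$ be zero or invertible.*

(a) *$\mathscr R(\hat{\mathscr V}_F,\Gamma)=\operatorname{trace}J_0^{-1}$. This is the minimax risk if and only if $u$ is normal.*

(b) *$\mathscr R(\hat{\mathscr V}_S,\Gamma)=\operatorname{trace}(\Lambda^{-1}-I)+E(g_S'\Gamma g_S)$.*

(c) *For $\Gamma=0$, SIR is minimax if and only if $Q$ has normal slices.*

(d) *If $Q$ has normal slices and $\Gamma$ is invertible, neither SIR nor the forward estimate is minimax.*

**Remark 2.** Suppose that $K=1$ and the slices are normal, so that $J_0+J_1=\Lambda/(1-\Lambda)$. For $\Gamma=tI$, the risks of SIR, the forward estimate and $\hat{\mathscr V}$ are

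$$\frac1{J_0+J_1}+\frac{tJ_1}{(J_0+J_1)^2},\qquad\frac1{J_0},\qquad\frac1{J_0+J_1/(1+t)}.$$

Hence SIR beats the forward estimate exactly when $t<1+J_1/J_0$.

The gain over both can be arbitrarily large. Take $\phi\in\mathscr G$ with $E(\phi^2)=1$ and $\{E(\phi r)\}^2=J_1/2$, and let $\Gamma g=g+tE(\phi g)\phi$. As $t\to\infty$ the risk of SIR diverges, while that of $\hat{\mathscr V}$ stays below $(J_0+J_1/4)^{-1}$. For two equally likely slices, $J_0\to0$ and $J_1\to\infty$ as $\Lambda\to1$.

Theorem 1(a) does not cover gross violations of (2), under which steps 1–3 may fail. Step 4, however, remains safe: it can be appended to any forward estimate with the following expansion.

**Theorem 3.** *Let $p\to\infty$ and $p/N\to0$. Consider any sequence of models* (1), *in coordinates where $\operatorname{cov}(x)=I$ and $\beta'\beta=I$, such that $\|\hat\Psi-I\|=o_P(1)$. Conditions A1, A2 and P1–P4 are not assumed. Let $\tilde\beta$ be any function of the first part of the sample. Replace $\hat\beta_F$ and $\hat V$ by any statistics such that*

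$$\hat\beta_F=\beta\{I+o_P(1)\}+\mathbb P_n\varphi+o_P(\delta^{1/2}),$$

*where $\varphi=\varphi_N(x,y)$ satisfies $\beta'\varphi=0$, $E(\varphi\mid x)=0$ and $\|\mathbb P_nE(\varphi\varphi'\mid x)\|=O_P(1)$. Suppose that $\hat V$ and $\delta^{-1}(\mathbb P_n\varphi)'\mathbb P_n\varphi$ converge in probability to the same positive definite matrix. Then*

$$L(\hat{\mathscr V})\le L(\hat{\mathscr V}_F)+o_P(\delta).$$

## Appendix

We write $(A;B)$ for the matrix with $A$ above $B$, and $C$ for constants not depending on $N$. The symbol $O^*(b)$ means $O_P(\ell^Cb)$ for some $C$. Note that $\delta^{1/2}\le\zeta$ and $O^*(\zeta)=o_P(1)$.

For the upper bounds we work along an arbitrary sequence $P_N\in\mathscr P_N(\Gamma)$, which gives uniformity over the class. The estimates are affine equivariant and the loss is invariant, so we take $x=(u;v)$ and $\beta=(I;0)$. The column space of $(I;a)$ then has loss

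$$\operatorname{trace}\{a'a(I+a'a)^{-1}\}.\tag{5}$$

Integration by parts gives $E(\nabla\psi')=E(\rho\psi')$ whenever $\psi$ is an affine function of $u$ plus a bounded function with bounded continuous derivatives in $u$. In particular $E(\rho)=0$ and $E(\rho u')=I$, so the coordinates of $r$ belong to $\mathscr G$.

For a scalar $\psi\in L^2(Q)$, let $\bar\psi$ be its projection on $\mathscr G$. By P1, $E(v\mid u,y)=E(v\mid u)$, and the coordinates of this vector belong to $\mathscr G$. Hence P1–P3 give

$$|E(v\psi)|^2\le\delta E(\bar\psi\,\Gamma\bar\psi)\le C\delta\|\psi\|_2^2,\qquad\|E\{(vv'-I)\psi\}\|\le\zeta\|\psi\|_2.\tag{6}$$

By P4, the second and fourth moments of $e'v$ given $(u,y)$ are bounded uniformly over unit vectors $e$. For a sample of size $m\ge p$, the sample mean and covariance satisfy

$$|\bar x|+\|\hat\Psi-I\|=O_P\{(p/m)^{1/2}\}.\tag{7}$$

For the block of $\hat\Psi$ belonging to $v$, this is the standard bound for isotropic sub-Gaussian vectors (Vershynin, 2018, Theorem 4.6.1). For the mean and the other blocks it follows from second moments.

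**Lemma 1.** *Let $n/N\to1$. For square integrable $\psi(u,y)\in\mathbb R^K$, put $S(\psi)=\mathbb P_n(v\psi')$ and $M(\psi)=E(v\psi')$. Then $E|S(\psi)|^2\le C\delta\|\psi\|_2^2$. For fixed $\psi$,*

$$S(\psi)'S(\psi)=M(\psi)'M(\psi)+\delta E(\psi\psi')+o_P(\delta).$$

**Proof.** The first claim follows from (6) and $E(|v|^2\mid u,y)\le Cp$. By this claim and (6), it suffices to prove the second for bounded $\psi$.

Fix $j$ and $k$, and let $X$ and $Y$ be the centered versions of $v\psi_j$ and $v\psi_k$. Their covariance matrices have bounded operator norms. The $(j,k)$ entry of $S'S-M'M$ is

$$E(v\psi_j)'\mathbb P_nY+E(v\psi_k)'\mathbb P_nX+n^{-2}\sum_{i\ne l}X_i'Y_l+n^{-2}\sum_iX_i'Y_i.$$

The first three terms have second moments $O(\delta/n+p/n^2)=O(\delta^2/p)$. The last has variance $O(p^2/n^3)=o(\delta^2)$. By (6), its mean is

$$n^{-1}\{E(|v|^2\psi_j\psi_k)+O(\delta)\}=\delta E(\psi_j\psi_k)+o(\delta).\qquad\square$$

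**Lemma 2.** *Apply SIR to $m\le N$ observations, where $\epsilon=(p/m)^{1/2}\to0$. The matrix of directions is $\beta O+O_P(\epsilon)$ for a random orthogonal matrix $O$. With probability tending to one, its column space is that of $(I;a)$, where*

$$a=-\mathbb P_m(v\psi_S')+O_P(\epsilon^2).$$

**Proof.** By (6) and second moments, the centered mean of slice $h$ is $(\nu_h;0)+O_P(\epsilon)$, where $\nu_h$ is the value of $\nu$ on that slice. Let $B$ be the between-slice covariance matrix. By (7), both $B$ and $\hat\Psi^{-1/2}B\hat\Psi^{-1/2}$ are within $O_P(\epsilon)$ of $\beta\Lambda\beta'$ in operator norm. Since $\Lambda$ is nonsingular, the Davis–Kahan theorem (Yu et al., 2015, Theorem 2) gives the first claim. Hence $a=O_P(\epsilon)$.

There is a $K\times K$ matrix $\hat\Lambda$ such that $B(I;a)=\hat\Psi(I;a)\hat\Lambda$. The upper block gives $\hat\Lambda=\Lambda+O_P(\epsilon)$. The lower block then gives

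$$a=B_{21}\Lambda^{-1}-\hat\Psi_{21}+O_P(\epsilon^2).$$

Finally, $B_{21}=\mathbb P_m(v\nu')+O_P(\epsilon^2)$ and $\hat\Psi_{21}=\mathbb P_m(vu')+O_P(\epsilon^2)$. $\square$

The sets $\mathscr F$ and $\mathscr F_0$ are invariant under $\psi(u,y)\mapsto O\psi(O'u,y)$. So replacing $\tilde\beta$ by $\tilde\beta O'$, and transforming the minimizers in step 2 accordingly, changes neither $\hat{\mathscr V}_F$ nor $\hat{\mathscr V}$. We may therefore assume that

$$\tilde\beta=(I+\Delta_1;\Delta_2),\qquad d:=\tilde u-u=\Delta_0+\Delta_1'u+\Delta_2'v,\qquad\Delta_j=O^*(\delta^{1/2}).\tag{8}$$

Given the first part of the sample, $(E|d|^4)^{1/4}=O^*(\delta^{1/2})$.

**Lemma 3.** *$\|\hat s-s\|_2=o_P(1)$ in $L^2(Q)$.*

**Proof.** Each member of $\mathscr F$ or $\mathscr F_0$ is a combination of at most $\ell^C$ orthonormal Hermite functions, with coefficients bounded by $\ell$. These functions and their first two derivatives are bounded by $\ell^C$.

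In the criterion of step 2, replacing $\tilde u$ by $u$ therefore costs $O^*(\delta^{1/2})$, uniformly in $\psi$. The criterion is quadratic in the coefficients. Chebyshev's inequality, applied to its at most $\ell^C$ terms, shows that replacing averages by expectations has the same cost.

By integration by parts, the resulting criterion is $\|\psi-\rho\|_2^2-\|\rho\|_2^2$. On $\mathscr F_0$ it equals $\|\psi-E(\rho\mid u)\|_2^2$ plus a constant. The sets $\mathscr F$ and $\mathscr F_0$ increase with $\ell$. Their unions are dense in the respective $L^2$ spaces, because Hermite functions span a dense subspace of the continuous functions vanishing at infinity. Thus $\hat\rho\to\rho$ and $\hat\rho_0\to E(\rho\mid u)$ in $L^2$, in probability. $\square$

Define

$$\psi^\circ=\psi-E(\psi)-E(\psi u')u,\qquad D(\psi)=E\{(s+r)\psi'\}.$$

For the smooth functions considered below, $D(\psi)=E\{\nabla(\psi^\circ)'\}$.

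**Lemma 4.** *Let $\psi$ be $\hat s$ or a fixed member of $\bigcup_\ell\mathscr F_0$. Then*

$$\hat D(\psi)=D(\psi)+O^*(\delta^{1/2}),\qquad\hat G(\psi)=\big(0;\,\Delta_2D(\psi)+S(\psi^\circ)\big)+o_P(\delta^{1/2}).$$

**Proof.** Expectations are conditional on the first two parts of the sample. Adding an affine function of $u$ to $\psi$ changes none of $\hat D$, $\hat G$ and $D$, so we replace $\psi$ by $\psi^\circ$. Then $|\psi|\le\ell^C(1+|u|)$, and its first two derivatives are bounded by $\ell^C$. Write $\tilde\psi=\psi(\tilde u,y)$. We have

$$\mathbb P_n(x\tilde\psi')=\mathbb P_n(x\psi')+E\{x(\tilde\psi-\psi)'\}+O^*(\delta),\tag{9}$$

since the remainder has second moment at most $n^{-1}\ell^CE(|x|^2|d|^2)=O^*(\delta^2)$.

By Taylor's formula, $(\tilde\psi-\psi)'$ equals $d'\nabla\psi'$ plus a term bounded by $\ell^C|d|^2$. The coordinates of $x$ are orthonormal in $L^2$, so by Bessel's inequality this term contributes $O^*(\delta)$ to (9). By (6) and (8),

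$$E(vd'\nabla\psi')=E(vv'\Delta_2\nabla\psi')+E\{v(\Delta_0'+u'\Delta_1)\nabla\psi'\}=\Delta_2D(\psi)+O^*(\zeta\delta^{1/2}).$$

The quantities $\bar x$, $\mathbb P_n\tilde\psi$, $\mathbb P_n(x\psi')$ and $E\{x(\tilde\psi-\psi)'\}$ are all $O^*(\delta^{1/2})$. Hence $\hat C(\psi)=O^*(\delta^{1/2})$, and its lower block is $S(\psi)+\Delta_2D(\psi)+o_P(\delta^{1/2})$.

By (7) and (8), the matrix $\hat\Psi^{-1}-\tilde\beta(\tilde\beta'\hat\Psi\tilde\beta)^{-1}\tilde\beta'$ is within $O^*(\delta^{1/2})$ of $I-\beta\beta'$ in operator norm. This proves the expansion of $\hat G$. The expansion of $\hat D$ follows from $\hat A(\psi)=O^*(\delta^{1/2})$ and $\mathbb P_n\nabla\psi'(\tilde u,y)=D(\psi)+O^*(\delta^{1/2})$. $\square$

Let $\Pi$ and $\Pi_{\mathscr W}$ be the $\hat\Psi$-orthogonal projections on $\mathscr W+\mathscr V$ and $\mathscr W$. The next lemma uses none of A1, A2 and P1–P4.

**Lemma 5.** *Suppose that $\operatorname{cov}(x)=I$, $\beta'\beta=I$ and $\|\hat\Psi-I\|=o_P(1)$.*

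(a) *If $E(\varphi\mid x)=0$ and $\|\mathbb P_nE(\varphi\varphi'\mid x)\|=O_P(1)$, then $\Pi\,\mathbb P_n\varphi=o_P(\delta^{1/2})$.*

(b) *Let $\hat\beta_F=\beta\Xi+\xi$, where $\Xi=I+o_P(1)$ and $\Pi\xi=o_P(\delta^{1/2})$. Suppose that $\delta^{-1}\xi'\xi$ and $\hat V$ converge in probability to a positive definite matrix $V$. Let $D$ be a fixed $K\times K$ matrix, and let $w$ have columns in $\mathscr W$, with $\beta\Xi D-w=O_P(\delta^{1/2})$. Then*

$$L(\hat{\mathscr V})\le\delta\operatorname{trace}\{(I-D)'V(I-D)\}+|\beta\Xi D-w|^2+o_P(\delta).$$

**Proof.** (a) The matrix $\Pi$ is determined by the first part of the sample and the covariates of the third. Its norm is $1+o_P(1)$, and its rank is at most $2K+(\ell+1)^K=o(p)$. Given these data, the expectation of $|\Pi\,\mathbb P_n\varphi|^2$ is

$$n^{-1}\operatorname{trace}[\Pi\{\mathbb P_nE(\varphi\varphi'\mid x)\}\Pi']=o_P(\delta).$$

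(b) Write $|A|_*^2=\operatorname{trace}(A'\hat\Psi A)$. This equals $\{1+o_P(1)\}|A|^2$ uniformly in $A$. Put

$$\xi_\perp=(I-\Pi)\xi,\qquad b=(I-\Pi_{\mathscr W})(\beta\Xi+\Pi\xi),\qquad V_1=\delta^{-1}\xi_\perp'\hat\Psi\xi_\perp.$$

Then $V_1=V+o_P(1)$, $R=b+\xi_\perp$ and $b'\hat\Psi\xi_\perp=0$. It follows that $F=\delta^{-1}R'\hat\Psi R\ge V_1$, and that $\Theta=F^{-1}V_1$ minimizes $|\xi_\perp-R\Theta|_*$.

By (4), $\hat\beta-\beta\Xi=\Pi\xi+\xi_\perp-RF^{-1}\hat V$. Moreover,

$$|RF^{-1}(\hat V-V_1)|_*^2=\delta\operatorname{trace}\{(\hat V-V_1)'F^{-1}(\hat V-V_1)\}=o_P(\delta).$$

Therefore $|\hat\beta-\beta\Xi|_*\le|\xi_\perp-RD|_*+o_P(\delta^{1/2})$. Orthogonality and $(I-\Pi_{\mathscr W})w=0$ give

$$|\xi_\perp-RD|_*^2=|\xi_\perp(I-D)|_*^2+|bD|_*^2,\qquad|bD|_*\le|\beta\Xi D-w|_*+o_P(\delta^{1/2}).$$

The result follows from $L(\hat{\mathscr V})\le|\hat\beta\Xi^{-1}-\beta|^2$. $\square$

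**Proof of Theorem 1.** *Proof of* (a): Since $s^\circ=s$ and $D(s)=J_0$, Lemmas 1 and 3 give $S(\hat s^\circ)=S(s)+o_P(\delta^{1/2})$ and $D(\hat s)=J_0+o_P(1)$. By Lemma 4, $\hat V=J_0^{-1}+o_P(1)$ and $\Delta_2\{D(\hat s)\hat V-I\}=O^*(\delta)$. Thus, with $\Xi=I+\Delta_1$,

$$\hat\beta_F=\beta\Xi+\xi,\qquad\xi=-\big(0;S(s)J_0^{-1}\big)+o_P(\delta^{1/2}).\tag{10}$$

Because $E(s\mid x)=0$, we have $M(s)=0$. Lemma 1 gives $\delta^{-1}\xi'\xi=J_0^{-1}+o_P(1)$.

Next, approximate $s$ in $L^2$ by bounded functions $s_T$ with $E(s_T\mid u)=0$, obtained by truncating and recentering. Lemma 5(a) applies to $\varphi=(0;v)s_T'$, and Lemma 1 bounds $S(s-s_T)$. Letting $T\to\infty$ shows that $\Pi\xi=o_P(\delta^{1/2})$.

Fix $g\in\bigcup_\ell\mathscr F_0$. For large $N$, the columns of $w=\tilde\beta D(g)-\hat G(g)$ lie in $\mathscr W$. In the expansion of $w$ given by Lemma 4, the error $\Delta_2$ of the first step cancels:

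$$\beta\Xi D(g)-w=\big(0;S(g^\circ)\big)+o_P(\delta^{1/2}).$$

Lemma 5(b), Lemma 1 and P2 now give $L(\hat{\mathscr V})/\delta\le U(g)+o_P(1)$, where

$$U(g)=\operatorname{trace}[\{I-D(g)\}'J_0^{-1}\{I-D(g)\}]+E\{(g^\circ)'(I+\Gamma)g^\circ\}.$$

The functional $U$ is continuous in $L^2$, and the functions $g$ considered are dense. It is therefore enough to evaluate $U$ at $g_*=J^{-1}(I+\Gamma)^{-1}r$, where $J=J(\Gamma)$. We have $D(g_*)=(J-J_0)J^{-1}$, so

$$U(g_*)=\operatorname{trace}(J^{-1}J_0J^{-1})+\operatorname{trace}\{J^{-1}(J-J_0)J^{-1}\}=\operatorname{trace}J^{-1}.$$

This proves (a).

*Proof of* (b): We construct a submodel in which a change in $E(v\mid u)$ partly conceals a rotation of $\mathscr V$.

Suppose that $\Gamma$ is invertible. Smooth compactly supported functions of $u$ are dense in $L^2$, and $\mathscr G$ is closed with finite codimension. Hence those that belong to $\mathscr G$ are dense in $\mathscr G$. Let $g_0$ have $K$ such coordinates. Write $g_0=W\phi$, where $\phi=(\phi_1,\dots,\phi_m)'$ is a basis of their span, orthonormal for the inner product $E(g_1\Gamma^{-1}g_2)$. Then

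$$WW'=E\{g_0(\Gamma^{-1}g_0)'\},\qquad|E(\phi g)|^2\le E(g\,\Gamma g)\quad(g\in\mathscr G).\tag{11}$$

The second relation is Bessel's inequality applied to $\Gamma g$. If $\Gamma=0$, take $g_0=0$ and omit $\phi$, $W$ and $c$ below.

Let $\theta=(a,c)$, with $a$ of size $q\times K$ and $c$ of size $q\times m$. Take $(u,y)\sim Q$ and an independent $z\sim\mathrm N_q(0,I)$. Define $x=(x_1;x_2)$ by

$$x_2=au+c\phi(u)+z,\qquad x_1=u-a'x_2.\tag{12}$$

Here $\beta=(I;a)$, and we set $v=\{I+cE(\phi\phi')c'\}^{-1/2}(x_2-au)$.

For large $N$, all such laws with $\|c\|^2\le\delta$ belong to $\mathscr P_N(\Gamma)$. Indeed, $(u,v)$ is standardized, P1 is clear, and P2 follows from (11). Given $u$, the variable $e'v$ is normal, with a constant variance of at most one and a mean that is uniformly $O(\delta^{1/2})$. This gives P3 and P4.

The map $x\mapsto(u,z)$ has Jacobian one. So the density of $x$ given $y$ is

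$$p_\theta=(2\pi)^{-q/2}f(u\mid y)e^{-|z|^2/2},\qquad u=x_1+a'x_2,\quad z=x_2-au-c\phi(u).$$

Fix $\sigma>0$ and $0<\tau<1$. Let $w_1,\dots,w_K$ be the columns of the inverse of

$$A=J_0+E\{(r-g_0)(r-g_0)'\}+\tau^{-2}WW'+\sigma^{-2}I.$$

For $j\le q$ and $k\le K$, let $\partial_{jk}$ denote differentiation in $\theta$ in the direction $(e_jw_k',\,e_jw_k'W)$, where $e_j$ is the $j$th coordinate vector. Writing $\dot\phi$ for the Jacobian matrix of $\phi$, we obtain

$$\partial_{jk}\ln p_\theta=-z_jw_k'(s+r-g_0)-(w_k'\rho)(au+c\phi)_j+z'(a+c\dot\phi)w_k\,(x_2)_j.$$

This score has mean zero, because $E(u\rho')=I$ and $E(\phi\rho')=E(\dot\phi)$. By A1, its last two terms have $L^2$ norm $O(\|a\|+\|c\|)$ for bounded $\theta$. Uniformly in $j$, $k$ and $\|a\|+\|c\|\le C\delta^{1/2}$, it follows that

$$E_\theta(\partial_{jk}\ln p_\theta)^2=w_k'[J_0+E\{(r-g_0)(r-g_0)'\}]w_k+o(1).\tag{13}$$

We now choose a prior. Let $\lambda_0$ be the density under which the entries of $a$ and $c$ are independent centered normal variables, with variances $\sigma^2/N$ and $\tau^2/N$. Let $\chi_0$ be a Lipschitz function with values in $[0,1]$, equal to one on a neighborhood of $[0,1]$ and to zero on $[1/\tau,\infty)$. Put

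$$\chi(\theta)=\chi_0\{\delta^{-1/2}\max(\|a\|/\sigma,\|c\|/\tau)\},\qquad\lambda=\chi^2\lambda_0\Big/\int\chi^2\lambda_0.$$

On the support of $\lambda$ we have $\|c\|^2\le\delta$ and $\|a\|^2\le\delta\sigma^2/\tau^2$. Under $\lambda_0$, the law of large numbers gives $a'a/\delta\to\sigma^2I$ and $c'c/\delta\to\tau^2I$. Hence $\int\chi^2\lambda_0\to1$. Also $|\partial_{jk}\chi|\le C\delta^{-1/2}=o(N^{1/2})$. Minkowski's inequality yields

$$\int(\partial_{jk}\ln\lambda)^2\lambda\le N\{w_k'(\sigma^{-2}I+\tau^{-2}WW')w_k+o(1)\}.\tag{14}$$

Let $\gamma=a(I+a'a)^{-1}$, and let $\hat\gamma$ be any bounded estimate of it. Let $Z_{jk}$ be the result of applying $\partial_{jk}$ to the logarithm of the joint density of $\theta$ and the sample. Taking expectations under this joint law and integrating by parts in $\theta$, we get

$$\sum_{j,k}E\{(\hat\gamma_{jk}-\gamma_{jk})Z_{jk}\}=\sum_{j,k}E(\partial_{jk}\gamma_{jk})=q\{\operatorname{trace}A^{-1}+o(1)\}.$$

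Since the scores are centered, (13) and (14) give $\sum_{j,k}E(Z_{jk}^2)\le Nq\{\operatorname{trace}A^{-1}+o(1)\}$. By the Cauchy–Schwarz inequality,

$$E|\hat\gamma-\gamma|^2\ge\delta\{\operatorname{trace}A^{-1}+o(1)\}.\tag{15}$$

It remains to relate this to the loss. Given an estimate $\hat{\mathscr S}$, let $\hat P$ and $P_\beta$ be the Euclidean projections on $\hat{\mathscr S}$ and $\mathscr V$. The lower left block of $P_\beta$ is $\gamma$. On the support of $\lambda$ we have $\|\operatorname{cov}(x)-I\|=o(1)$, and $\beta\beta'\ge P_\beta$ always. Hence

$$\{1+o(1)\}L(\hat{\mathscr S})\ge|(I-\hat P)\beta|^2\ge|(I-\hat P)P_\beta|^2=\tfrac12|\hat P-P_\beta|^2\ge|\hat P_{21}-\gamma|^2.$$

Let $\hat\gamma$ be the projection of $\hat P_{21}$ on the centered Frobenius ball of radius $(K\delta)^{1/2}\sigma/\tau$. This ball contains $\gamma$, so for $T\ge4K\sigma^2/\tau^2$,

$$|\hat\gamma-\gamma|^2/\delta\le\{1+o(1)\}\min\{T,L(\hat{\mathscr S})/\delta\}.$$

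By (15), the limit in (b) is at least $\operatorname{trace}A^{-1}$. Finally, let $\sigma\to\infty$, $\tau\to1$ and $g_0\to\Gamma(I+\Gamma)^{-1}r$ in $L^2$. Then $r-g_0\to(I+\Gamma)^{-1}r$, and (11) shows that $A\to J(\Gamma)$. $\square$

**Proof of Theorem 2.** *Proof of* (a): The value of the risk follows from (5), (10) and Lemma 1. It equals $\operatorname{trace}J(\Gamma)^{-1}$ if and only if $r=0$. This means that $E(\nabla g)=E(ug)$ for all bounded $g(u)$ with bounded continuous derivatives, which is Stein's characterization of $\mathrm N_K(0,I)$.

*Proof of* (b): We have $E(\psi_S)=0$, $E(u\psi_S')=0$ and $E(\psi_S\psi_S')=\Lambda^{-1}-I$. In particular the coordinates of $g_S$ belong to $\mathscr G$. By (5) and Lemmas 1 and 2,

$$L(\hat{\mathscr V}_S)/\delta=\operatorname{trace}(\Lambda^{-1}-I)+|M(g_S)|^2/\delta+o_P(1).$$

Condition P2 bounds the middle term by $E(g_S'\Gamma g_S)$. This settles the case $\Gamma=0$.

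For invertible $\Gamma$, use (12) with $a=0$ and $c'c=\delta I$. Then $|M(g_S)|^2/\delta\to|E(\phi g_S')|^2$. This limit is the sum of the squared norms of the projections of the coordinates of $\Gamma g_S$ on the span of $\phi$, for the inner product used in (11). Choosing $g_0$ close to $\Gamma g_S$ brings it arbitrarily close to $E(g_S'\Gamma g_S)$.

*Proof of* (c) *and* (d): On vector functions orthogonal to $1$ and $u$, consider the inner product

$$[\psi_1,\psi_2]=E(\psi_1'\psi_2)+E(\bar\psi_1'\,\Gamma\bar\psi_2).$$

By (b), the risk of SIR is $[\psi_S,\psi_S]$. Put $J=J(\Gamma)$ and $\psi_*=J^{-1}\{s+(I+\Gamma)^{-1}r\}$. Direct calculation gives

$$[\psi_*,\psi]=\operatorname{trace}\{J^{-1}D(\psi)\},\qquad D(\psi_*)=I,$$

and integration by parts gives $D(\psi_S)=I$. Therefore

$$[\psi_S,\psi_S]=\operatorname{trace}J^{-1}+[\psi_S-\psi_*,\psi_S-\psi_*].$$

So SIR is minimax if and only if $\psi_S=\psi_*$.

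For $\Gamma=0$, this equality says that $\rho=(I+J)u-J\Lambda^{-1}\nu$. In that case, for almost every $y$, the function

$$f(u\mid y)\exp\{u'(I+J)u/2-u'J\Lambda^{-1}\nu\}$$

has zero gradient. Hence $u$ given $y$ is normal, with a constant covariance matrix and a mean depending only on the slice. Thus $Q$ has normal slices.

Conversely, normal slices give $s+r=\rho-u=(I-\Lambda)^{-1}\Lambda\psi_S$. Since $D(\psi_S)=I$, it follows that

$$\psi_S=(J_0+J_1)^{-1}(s+r).\tag{16}$$

This is $\psi_*$ for $\Gamma=0$, which proves (c).

For (d), $u$ is a finite mixture of normal laws with covariance $I-\Lambda<I$. Its tails are lighter than those of $\mathrm N_K(0,I)$, so $r\ne0$. By (a), the forward estimate is not minimax. Suppose that (16) were equal to $\psi_*$. Comparing the parts with zero mean given $u$ would give $J=J_0+J_1$, since $J_0$ is nonsingular. Comparing the remaining parts would then give $\Gamma r=0$, which is impossible for invertible $\Gamma$. $\square$

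**Proof of Theorem 3.** Let $V$ be the common limit in the statement. After an orthogonal change of coordinates $\beta=(I;0)$, and (5) gives $L(\hat{\mathscr V}_F)=\delta\operatorname{trace}V+o_P(\delta)$. By Lemma 5(a), the hypotheses of Lemma 5(b) hold with $\xi=\mathbb P_n\varphi+o_P(\delta^{1/2})$. Taking $D=0$ and $w=0$ there gives $L(\hat{\mathscr V})\le\delta\operatorname{trace}V+o_P(\delta)$. $\square$
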